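# A Short Proof of Strong Convergence for the Inexact Viscosity Forward-Backward Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be $\beta$-cocoercive and $B$ maximal monotone on a real Hilbert space, and suppose that $A+B$ has a zero. Boikanyo proved strong convergence of the iteration $x_{n+1}=\alpha_nf(x_n)+\gamma_nx_n+\delta_n(I+r_nB)^{-1}(I-r_nA)x_n+e_n$, where $\alpha_n+\gamma_n+\delta_n=1$. In his theorem, $f$ is a contraction with constant less than $1/2$, the positive weights $\alpha_n$ tend to zero and are not summable, $r_n\in(0,\beta]$ stays away from $0$, $\delta_n$ stays in a compact subset of $(0,3/2)$, and the errors relative to the forward-backward residual are square summable. We give a short, self-contained proof. It rests on an inequality that holds at every point of the space, and it needs no preliminary bound on the iterates, no asymptotic regularity, and no division into cases. The same argument allows any contraction constant less than $1$.

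## 1. Introduction

Throughout, $H$ is a real Hilbert space. Given a $\beta$-cocoercive operator $A$ and a maximal monotone operator $B$, we wish to approximate a point of

$$S:=\{x : 0\in Ax+Bx\},\tag{1}$$

which is assumed to be nonempty. The forward-backward method (see Passty [1]) iterates the maps $J^B_r(I-rA)$, where $J_r^B:=(I+rB)^{-1}$. In general it converges only weakly. Strong convergence can be enforced by mixing in a fixed vector or, as in Moudafi's viscosity method [2], the value of a contraction. For $A=0$, such schemes were studied by Yao and Noor [3], with overrelaxation by Wang and Cui [4], and with square summable relative errors by Tian and Wang [5].

Boikanyo [6] treated all of these features together. He considered

$$x_{n+1}=\alpha_nf(x_n)+\gamma_nx_n+\delta_nJ^B_{r_n}(I-r_nA)x_n+e_n,\qquad \alpha_n+\gamma_n+\delta_n=1,\tag{2}$$

where $f$ is a $\kappa$-contraction and the errors satisfy

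$$\|e_n\|\le\eta_n\|x_n-J^B_{r_n}(I-r_nA)x_n\|.\tag{3}$$

His main result [6, Theorem 10] assumes that $\kappa<1/2$, that $\alpha_n\in(0,1)$, $\delta_n\in(0,3/2)$, and $r_n\in(0,\beta]$, and that

$$\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad\liminf r_n>0,\quad 0<\liminf\delta_n\le\limsup\delta_n<\tfrac32,\quad\sum\eta_n^2<\infty .$$

Its conclusion is that $(x_n)$ converges strongly to the fixed point $z$ of $P_Sf$, where $P_S$ is the metric projection onto $S$.

The proof in [6] first bounds the iterates. It then adds a correction to $\|x_n-z\|^2$ and asks whether the resulting sequence is eventually decreasing. One case is settled with a lemma of Xu [7] and the other with a lemma of Maingé [8]. Arguments of this kind are often shortened by the subsequence criteria of Saejung and Yotkaew [9] or He and Yang [10]; a recent criterion of the same type is [11, Lemma 3.1]. These criteria move the analysis of oscillations into a lemma. One still bounds the iterates and then studies them along subsequences on which the residual vanishes.

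We show that these steps can be removed. The variational inequality for $z$ says that $\langle f(z)-z,x-z\rangle\le0$ on $S$. Lemma 3 extends it to every point $x$, at the cost of $\varepsilon(1+\|x-z\|^2)$ plus a large multiple of the squared residual. In the iteration this multiple carries the factor $\alpha_n$, so it is eventually absorbed by the decrease that the forward-backward step provides. What remains is a linear recursion for $\|x_n-z\|^2$, valid for all large $n$.

The ingredients have precedents. Lemma 1 is the standard direct use of monotonicity and cocoercivity, as in the weak convergence analyses of Giselsson [12] and of Aragón-Artacho and Torregrosa-Belén [13], where step sizes up to $4\beta$ already appear. Lemma 4 is a variant of Xu's lemma. On bounded sets, the fact that approximate fixed points approximately satisfy the variational inequality is central to the work of Kohlenbach [14] and of Ferreira, Leuştean, and Pinto [15]; see also [16, Lemma 4.2] for a related estimate at Browder's approximating points. Our absorption step is akin to the device, used in the literature on split fixed point problems, of putting the squared residual divided by $\alpha_n$ into the perturbation term of Xu's lemma. The contribution here is the global inequality of Lemma 3 and its use to obtain boundedness and convergence of (2) from one estimate.

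## 2. Preliminary Results

Let $C\subset H$ be nonempty, closed, and convex. For [6, Theorem 10] one takes $C=H$. The following assumptions are in force for the rest of the paper. The operator $A:C\to H$ is $\beta$-cocoercive for some $\beta>0$, that is,

$$\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2\qquad(x,y\in C).\tag{4}$$

The operator $B$ is maximal monotone with $D(B)\subset C$, and $S\ne\emptyset$. The map $f:C\to H$ is Lipschitz with constant $\kappa\in[0,1)$.

We use four textbook facts (see [17]).

- For $r>0$, the resolvent $J_r^B$ is single valued and defined on all of $H$.
- The projection $P_F$ onto a nonempty closed convex set $F$ is nonexpansive, and $\langle x-P_Fx,y-P_Fx\rangle\le0$ for $x\in H$ and $y\in F$.
- A contraction of $C$ into itself has a unique fixed point.
- A bounded sequence in $C$ has a subsequence that converges weakly to a point of $C$.

For $x\in C$ and $r>0$, define the residual

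$$R_rx:=x-J_r^B(x-rAx).\tag{5}$$

By the definition of the resolvent,

$$d=R_rx\iff \frac dr-Ax\in B(x-d).\tag{6}$$

In particular, $R_rx=0$ if and only if $x\in S$.

**Lemma 1.** *Let $x,y\in C$ and $r,t>0$, and put $d=R_rx$ and $d'=R_ty$. Then*

$$\Big\langle \frac dr-\frac{d'}t,\ (x-d)-(y-d')\Big\rangle\ge-\frac{\|d-d'\|^2}{4\beta}.\tag{7}$$

*Proof.* Put $a=Ax-Ay$. By (6), the monotonicity of $B$, and (4), the left side is at least

$$\langle a,(x-y)-(d-d')\rangle\ge\beta\|a\|^2-\|a\|\,\|d-d'\|\ge-\frac{\|d-d'\|^2}{4\beta}.\qquad\square$$

*Remark 2.* If $y\in S$, then $d'=0$, and (7) becomes

$$\langle R_rx,x-y\rangle\ge\Big(1-\frac r{4\beta}\Big)\|R_rx\|^2\qquad(x\in C).\tag{8}$$

Conversely, if $y\in C$ satisfies (8) for $r=\beta$ and all $x\in C$, then the choice $x=y$ gives $y\in S$. Thus $S$ is cut out of $C$ by continuous affine inequalities in $y$, so it is closed and convex. Hence $P_Sf:C\to C$ is a well-defined contraction. We write $z$ for its fixed point and put $v:=f(z)-z$. Then $z\in S$ and

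$$\langle v,y-z\rangle\le0\qquad(y\in S).\tag{9}$$

The next lemma is the key to the proof. It makes no reference to the iteration.

**Lemma 3.** *For all $\varepsilon,\rho>0$ there is $K>0$ such that*

$$2\langle v,x-z\rangle\le\varepsilon\big(1+\|x-z\|^2\big)+K\|R_rx\|^2\qquad(x\in C,\ r\ge\rho).\tag{10}$$

*Proof.* Otherwise, for each integer $k\ge1$ there are $y_k\in C$ and $t_k\ge\rho$ with

$$2\langle v,y_k-z\rangle>\varepsilon\big(1+\|y_k-z\|^2\big)+k\|R_{t_k}y_k\|^2.\tag{11}$$

The Cauchy-Schwarz inequality gives $\|y_k-z\|\le2\|v\|/\varepsilon$. The left side of (11) is therefore bounded, and so $R_{t_k}y_k\to0$ in norm. Pass to a subsequence along which $y_k$ converges weakly to some $y\in C$, and put $d'=R_\beta y$.

Apply (7) with $x=y_k$, $r=t_k$, and $t=\beta$. The first factor of the inner product converges in norm to $-d'/\beta$, because $t_k\ge\rho$. The second converges weakly to $d'$. In the limit,

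$$-\frac{\|d'\|^2}{\beta}\ge-\frac{\|d'\|^2}{4\beta}.$$

Hence $d'=0$, that is, $y\in S$. But (11) gives $2\langle v,y-z\rangle\ge\varepsilon$, which contradicts (9). $\square$

**Lemma 4.** *Let $s_n,a_n,\sigma_n$, and $b$ be nonnegative numbers with $a_n\to0$, $\sum a_n=\infty$, and $\sum\sigma_n<\infty$. If*

$$s_{n+1}\le(1-a_n+\sigma_n)s_n+a_nb\tag{12}$$

*for all large $n$, then $\limsup s_n\le b$.*

*Proof.* Take any $N$ such that (12) holds and $a_n\le1/2$ for all $n\ge N$. For these $n$ we have $s_{n+1}\le(1+2\sigma_n)\big((1-a_n)s_n+a_nb\big)$. By induction,

$$s_n\le\Big(b+s_N\prod_{k=N}^{n-1}(1-a_k)\Big)\prod_{k=N}^{n-1}(1+2\sigma_k)\qquad(n\ge N).$$

The first product tends to $0$, so $\limsup s_n\le b\exp\big(2\sum_{k\ge N}\sigma_k\big)$. Now let $N\to\infty$. $\square$

## 3. Main Results

**Theorem 5.** *Let $C$, $A$, $B$, and $f$ be as in Section 2, with $S\neq\emptyset$ and $\kappa<1$. Let $(x_n)$ be a sequence in $C$ satisfying (2), where $\alpha_n,\delta_n,r_n>0$. Suppose that*

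*(i) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

*(ii) $\liminf r_n>0$;*

*(iii) $\liminf\delta_n>0$ and $\limsup\big(\delta_n+\frac{r_n}{2\beta}\big)<2$;*

*(iv) inequality (3) holds with $\eta_n\ge0$, where $\sum\eta_n^2<\infty$ or $\eta_n^2/\alpha_n\to0$.*

*Then $\|x_n-z\|\to0$, where $z$ is the unique fixed point of $P_Sf$.*

*Proof.* Put

$$u_n=x_n-z,\qquad s_n=\|u_n\|^2,\qquad d_n=R_{r_n}x_n,\qquad g_n=f(x_n)-x_n,\qquad\mu=1-\kappa .$$

Then (2) reads

$$u_{n+1}=u_n+(\alpha_ng_n-\delta_nd_n+e_n).\tag{13}$$

Since $\eta_n\to0$, condition (iii) provides $c>0$ such that, for all large $n$,

$$\delta_n+\eta_n\le2,\qquad\delta_n\Big(2-\frac{r_n}{2\beta}\Big)-(\delta_n+\eta_n)^2\ge3c.\tag{14}$$

Square (13), and use (8) with $y=z$ together with $\|e_n\|\le\eta_n\|d_n\|$. For large $n$ this gives

$$\begin{aligned}
s_{n+1}&\le s_n+2\alpha_n\langle g_n,u_n\rangle-\delta_n\Big(2-\frac{r_n}{2\beta}\Big)\|d_n\|^2+2\eta_n\|u_n\|\|d_n\|+\big(\alpha_n\|g_n\|+(\delta_n+\eta_n)\|d_n\|\big)^2\\
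&\le s_n+2\alpha_n\langle g_n,u_n\rangle+\alpha_n^2\|g_n\|^2-3c\|d_n\|^2+2\eta_n\|u_n\|\|d_n\|+4\alpha_n\|g_n\|\|d_n\|\\
&\le\Big(1+\frac{\eta_n^2}c\Big)s_n+2\alpha_n\langle g_n,u_n\rangle+\Big(1+\frac4c\Big)\alpha_n^2\|g_n\|^2-c\|d_n\|^2.
\end{aligned}$$

The second line uses (14), and the third applies $2pq\le p^2/c+cq^2$ twice with $q=\|d_n\|$. From $g_n=v+(f(x_n)-f(z))-u_n$ we get

$$\langle g_n,u_n\rangle\le\langle v,u_n\rangle-\mu s_n,\qquad\|g_n\|^2\le(\|v\|+2\|u_n\|)^2\le(\|v\|^2+4)(1+s_n).$$

Hence, with $M=(1+4/c)(\|v\|^2+4)$,

$$s_{n+1}\le\Big(1-2\mu\alpha_n+\frac{\eta_n^2}c\Big)s_n+M\alpha_n^2(1+s_n)+\Big[2\alpha_n\langle v,u_n\rangle-c\|d_n\|^2\Big].\tag{15}$$

Fix $\varepsilon\in(0,\mu/3)$, and take $K$ from Lemma 3 with $\rho=\inf r_n$, which is positive by (ii). By (i) and (iv), for all large $n$,

$$K\alpha_n\le c,\qquad M\alpha_n\le\varepsilon,\qquad\eta_n^2/c\le\varepsilon\alpha_n+\sigma_n,$$

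where $(\sigma_n)$ is summable: take $\sigma_n=\eta_n^2/c$ under the first alternative in (iv), and $\sigma_n=0$ under the second. By (10), the bracket in (15) is then at most $\varepsilon\alpha_n(1+s_n)$. Therefore, for all large $n$,

$$s_{n+1}\le\big(1-(2\mu-3\varepsilon)\alpha_n+\sigma_n\big)s_n+2\varepsilon\alpha_n\le(1-\mu\alpha_n+\sigma_n)s_n+2\varepsilon\alpha_n.\tag{16}$$

Lemma 4, with $a_n=\mu\alpha_n$ and $b=2\varepsilon/\mu$, gives $\limsup s_n\le2\varepsilon/\mu$. Since $\varepsilon$ can be taken arbitrarily small, $s_n\to0$. $\square$

*Remark 6.* Theorem 5 contains all three convergence theorems of [6]. If $r_n\le\beta$ and $\limsup\delta_n<3/2$, then

$$\limsup\Big(\delta_n+\frac{r_n}{2\beta}\Big)<\frac32+\frac12=2.$$

So, for $C=H$, the first alternative in (iv) gives [6, Theorem 10] and the second gives [6, Theorem 15]. In [6, Theorem 13] one has $x_0\in C$, $f(C)\subset C$, $e_n=0$, $r_n\le\beta$, and $\alpha_n,\gamma_n,\delta_n\in(0,1)$. The iterates then remain in $C$ by convexity, and Theorem 5 applies with $\eta_n=0$. In each of the three results, the assumption $\kappa<1/2$ is weakened to $\kappa<1$.

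*Remark 7.* The proof never takes a subsequence of $(x_n)$, and it does not need to know beforehand that $(x_n)$ is bounded, that $d_n\to0$, or that $x_{n+1}-x_n\to0$. Lemma 1 replaces the two lemmas on firmly nonexpansive maps in [6], the comparison of residuals for different step sizes, and the appeal to the demiclosedness principle. Lemma 4 replaces the two boundedness lemmas and Xu's lemma. Nothing corresponds to Maingé's lemma or to the criteria of [9–11], because (16) holds whether or not $(s_n)$ oscillates.

*Remark 8.* Square summability must be understood in the relative sense (3), as in the statement of [6, Theorem 10]. The condition $\sum\|e_n\|^2<\infty$ alone is not sufficient. Take $H=\mathbb R$, $A=B=0$, $f=0$, $x_0=1$, and $\alpha_n=e_n=1/(n+2)$. Then (2) becomes $x_{n+1}=(1-\alpha_n)x_n+\alpha_n$. Thus $x_n=1$ for all $n$, whereas $z=0$.
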